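# A short proof of the convergence of variable smoothing for nonconvexly constrained nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short, self-contained proof of the convergence theorem of Kume and Yamada for variable smoothing with parametrization. Any proof has to deal with two issues: (i) the cost function changes at every iteration, and (ii) stationarity must pass from the smoothed functions to the nonsmooth one. For the first, we shift the Moreau envelope by a constant, and a completed square shows that the algorithm is a monotone descent method. For the second, we derive one inequality in which the limit can be taken by continuity alone. The proof uses no proximity operator, no formula for the gradient of the envelope, and no subdifferential calculus. As an application, we show that every cluster point of the generated sequence is stationary.

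***Index Terms***: variable smoothing, weakly convex function, Moreau envelope, nonconvex constraint, convergence analysis

## 1. Introduction

Many estimation tasks in signal processing and machine learning, e.g., sparse principal component analysis and sparse spectral clustering, combine a nonsmooth penalty with a nonconvex constraint. Kume and Yamada [1] modeled them as follows.

**Problem 1.1.** For a nonempty locally closed subset $C$ of a Euclidean space $\mathcal X$,
$$
\mathop{\mathrm{Minimize}}_{x\in C}\ f(x):=h(x)+g\circ G(x),
$$
where (i) $h:\mathcal X\to\mathbb R$ has a Lipschitz continuous gradient; (ii) $g:\mathcal Z\to\mathbb R$ is $L_g$-Lipschitz continuous on a Euclidean space $\mathcal Z$, and $g+\frac\eta2\|\cdot\|^2$ is convex for some $\eta>0$; (iii) $G:\mathcal X\to\mathcal Z$ is smooth; (iv) $\inf_C f>-\infty$.

They remove the constraint by a parametrization.

**Problem 1.2.** For a Euclidean space $\mathcal Y$ and a smooth mapping $F:\mathcal Y\to\mathcal X$ with $F(\mathcal Y)=C$,
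$$
\mathop{\mathrm{Minimize}}_{y\in\mathcal Y}\ \varphi(y):=f\circ F(y)=H(y)+g(S(y)),
$$
where $H:=h\circ F$ and $S:=G\circ F$.

Their algorithm extends that of Böhm and Wright [2]. It takes gradient steps after replacing $g$ by its Moreau envelope with a vanishing parameter $\mu_n$. Their main theorem [1, Theorem 3.3] gives a decay rate for the gradients and the stationarity of subsequential limits. It is stated in [1] without proof, and a full analysis appears in [3]. The analysis faces two difficulties: (i) the change of $\mu_n$ and (ii) the limit $\mu_n\to0$.

For the first difficulty, envelopes with different parameters have been compared through the proximity operator and a bound on the gradient of the envelope [2, Lemmas 3.1–3.3, 4.1] (see also [3, Lemma 4.1]). For convex $g$, Tao [6, Lemmas 2.4, 2.5] differentiates the envelope in its parameter by Danskin's theorem and then integrates.

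For the second difficulty, the established tool is *gradient consistency*, obtained within variational analysis. See [7] for convex $g$, [3, Theorem 4.4] for Problem 1.2, and [4, 5] for asymptotic analyses of proximal extensions.

In this paper, we resolve both difficulties directly from the infimum that defines the envelope. Lemma 2.2 checks three properties of the function under the infimum, each of which the infimum inherits. From these we obtain stationarity (Theorem 3.1) and the full convergence theorem (Theorem 3.3). References serve only for definitions, credit and comparison. Remark 3.5 records which earlier steps are removed and which are retained. Section 4 gives an application to arbitrary cluster points.

**Notation**: $\mathbb N:=\{1,2,\dots\}$. Each Euclidean space carries its inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. As in [3], we need "smooth" to mean only continuously differentiable. We write $\mathrm DS(y)[d]$ for the derivative of $S$ at $y$ applied to $d$.

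## 2. Preliminary

Stationarity is expressed by the following notions.

**Definition 2.1** ([8, Definition 8.3]).

(a) The *regular subdifferential* $\widehat\partial\varphi(y)$ consists of all $w\in\mathcal Y$ with $\varphi(y+d)\ge\varphi(y)+\langle w,d\rangle-o(\|d\|)$ as $d\to0$.

(b) The *general subdifferential* $\partial\varphi(y)$ consists of all limits of $w_n\in\widehat\partial\varphi(y_n)$ with $y_n\to y$ and $\varphi(y_n)\to\varphi(y)$.

A point $y^\star$ is *stationary* for Problem 1.2 if $0\in\partial\varphi(y^\star)$. Constant sequences show that $\widehat\partial\varphi(y)\subset\partial\varphi(y)$.

The *Moreau envelope* of $g$ with $\mu>0$ is
$$
{}^{\mu}g(z):=\inf_{p\in\mathcal Z}\Big(g(p)+\frac1{2\mu}\|p-z\|^2\Big).
$$
We substitute $p=z+\mu u$, as in the Hopf–Lax formula [9, Section 3.3], and add a constant. For $\mu\ge0$, let
$$
e_\mu(z):=\inf_{u\in\mathcal Z}q_\mu(z,u),\qquad q_\mu(z,u):=g(z+\mu u)+\frac\mu2\big(\|u\|^2+L_g^2\big).
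$$
Then $e_0=g$, and $e_\mu={}^\mu g+\frac\mu2L_g^2$ for $\mu>0$.

**Lemma 2.2.** Let $0\le\nu\le\mu$.

(a) $g\le e_\nu\le e_\mu\le g+\frac\mu2L_g^2$.

(b) $e_\mu$ is $L_g$-Lipschitz continuous.

(c) $e_\mu+\eta\|\cdot\|^2$ is convex if $2\eta\mu\le1$.

*Proof.* (a) Since $g(z+\mu u)-g(z+\nu u)\ge-(\mu-\nu)L_g\|u\|$, we have
$$
q_\mu(z,u)-q_\nu(z,u)\ \ge\ \frac{\mu-\nu}2\big(\|u\|-L_g\big)^2\ \ge\ 0. \tag{1}
$$
Hence $e_\mu$ is nondecreasing in $\mu$, starting from $e_0=g$. The choice $u=0$ gives the last inequality.

(b) $e_\mu$ is real-valued by (a), and it is an infimum of the $L_g$-Lipschitz functions $q_\mu(\cdot,u)$.

(c) By the parallelogram law,
$$
q_\mu(z,u)+\eta\|z\|^2=\Big(g+\frac\eta2\|\cdot\|^2\Big)(z+\mu u)+\frac\eta2\|z-\mu u\|^2+\frac\mu2(1-2\eta\mu)\|u\|^2+\frac\mu2L_g^2 .
$$
Each term on the right is convex in $(z,u)$. Write the convexity inequality for two points $(z_1,u_1)$ and $(z_2,u_2)$, and take the infimum over $u_1,u_2$. ∎

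Set $\varphi_\mu:=H+e_\mu\circ S$. By Lemma 2.2 (a), these functions decrease to $\varphi$ as $\mu$ decreases to $0$:
$$
(0\le\nu\le\mu)\qquad \varphi\le\varphi_\nu\le\varphi_\mu\le\varphi+\frac\mu2L_g^2. \tag{2}
$$
For $\mu>0$, the function $\varphi_\mu$ differs from $(h+{}^\mu g\circ G)\circ F$ by a constant, so the two have the same gradient.

## 3. Variable smoothing with shifted envelopes

We first relate the gradients of the smoothed functions to the stationarity for Problem 1.2.

**Theorem 3.1.** Consider Problem 1.2. Let $0<\mu_n\to0$ and $y_n\to y^\star$. If $\varphi_{\mu_n}$ is differentiable at $y_n$ and $\nabla\varphi_{\mu_n}(y_n)\to w$, then $w\in\widehat\partial\varphi(y^\star)\subset\partial\varphi(y^\star)$.

*Proof.* Define a remainder, independent of $\mu$, by
$$
\begin{aligned}
R(y,d):={}&\big|H(y+d)-H(y)-\mathrm DH(y)[d]\big|\\
&+L_g\big\|S(y+d)-S(y)-\mathrm DS(y)[d]\big\|+\eta\big\|\mathrm DS(y)[d]\big\|^2 .
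\end{aligned}
$$
Since $H$ and $S$ are smooth, $R$ is continuous, and $R(y,d)=o(\|d\|)$ for each fixed $y$.

Let $2\eta\mu\le1$, and let $\varphi_\mu$ be differentiable at $y$. The model
$$
M(d):=H(y)+\mathrm DH(y)[d]+e_\mu\big(S(y)+\mathrm DS(y)[d]\big)+\eta\big\|\mathrm DS(y)[d]\big\|^2
$$
differs from $(e_\mu+\eta\|\cdot\|^2)(S(y)+\mathrm DS(y)[d])$ by an affine function of $d$, so it is convex by Lemma 2.2 (c). By Lemma 2.2 (b),
$$
|\varphi_\mu(y+d)-M(d)|\le R(y,d)=o(\|d\|).
$$
Thus $M(0)=\varphi_\mu(y)$, and $M$ is differentiable at $0$ with gradient $\nabla\varphi_\mu(y)$. A convex function lies above its tangent, so
$$
\varphi_\mu(y+d)+R(y,d)\ \ge\ M(d)\ \ge\ \varphi_\mu(y)+\langle\nabla\varphi_\mu(y),d\rangle .
$$
By (2), this gives
$$
(d\in\mathcal Y)\qquad \varphi(y+d)\ \ge\ \varphi(y)+\langle\nabla\varphi_\mu(y),d\rangle-R(y,d)-\frac\mu2L_g^2 . \tag{3}
$$

Fix $d$, put $(y,\mu)=(y_n,\mu_n)$ for large $n$, and let $n\to\infty$. By continuity,
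$$
\varphi(y^\star+d)\ge\varphi(y^\star)+\langle w,d\rangle-R(y^\star,d).
$$
This holds for every $d$, and $R(y^\star,d)=o(\|d\|)$. Hence $w\in\widehat\partial\varphi(y^\star)$. ∎

We now recall the algorithm of [1].

> **Algorithm 1** (Variable smoothing for Problem 1.2 [1])
>
> **Input:** $y_1\in\mathcal Y$, $\tau>2$, $c,\rho\in(0,1)$, $\alpha>1$, $\gamma_{\rm initial}>0$.
>
> For $n=1,2,\dots$:
>
> 1. Set $\mu_n:=(\tau\eta)^{-1}n^{-1/\alpha}$, $f_{[n]}:=h+{}^{\mu_n}g\circ G$, and $v_n:=\nabla(f_{[n]}\circ F)(y_n)$.
> 2. Let $\gamma_n$ be the first $\gamma$ among $\gamma_{\rm initial},\rho\gamma_{\rm initial},\rho^2\gamma_{\rm initial},\dots$ such that
> $$f_{[n]}\circ F(y_n-\gamma v_n)\le f_{[n]}\circ F(y_n)-c\gamma\|v_n\|^2. \tag{4}$$
> 3. Set $y_{n+1}:=y_n-\gamma_nv_n$.

Neither $v_n$ nor the test (4) changes when $f_{[n]}\circ F$ is replaced by $\varphi_{\mu_n}$. The stepsizes obey the usual backtracking estimate (cf. [4, Example III.2]).

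**Lemma 3.2.** Suppose that $f_{[n]}\circ F$ has a $\varpi\mu_n^{-1}$-Lipschitz continuous gradient, where $\varpi>0$. Then step 2 terminates, and
$$
\gamma_n\ge\beta n^{-1/\alpha},\qquad \beta:=\min\{\gamma_{\rm initial},\ 2\rho(1-c)\mu_1/\varpi\}.
$$

*Proof.* For $\gamma>0$,
$$
\varphi_{\mu_n}(y_n-\gamma v_n)-\varphi_{\mu_n}(y_n)=-\int_0^\gamma\langle\nabla\varphi_{\mu_n}(y_n-tv_n),v_n\rangle\,dt\le-\gamma\Big(1-\frac{\varpi\gamma}{2\mu_n}\Big)\|v_n\|^2 .
$$
So every $\gamma\le2(1-c)\mu_n/\varpi$ passes (4). Either $\gamma_n=\gamma_{\rm initial}$, or $\gamma_n/\rho$ was rejected and therefore $\gamma_n>2\rho(1-c)\mu_n/\varpi$. Finally, $\mu_n=\mu_1n^{-1/\alpha}$. ∎

The next theorem is [1, Theorem 3.3], including its note on boundedness. The additional hypothesis $\gamma_{\rm initial}>2(1-c)\mu_1/\varpi$ made there is not needed.

**Theorem 3.3.** Consider Problem 1.2 and Algorithm 1. Suppose that there is $\varpi>0$ such that, for every $n\in\mathbb N$, the function $f_{[n]}\circ F$ is continuously differentiable with a $\varpi\mu_n^{-1}$-Lipschitz continuous gradient. Then:

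(a) There is $\kappa>0$ such that, for all $n_1\ge n_0\ge1$,
$$
\min_{n_0\le n\le n_1}\|\nabla(f_{[n]}\circ F)(y_n)\|\le\sqrt{\frac{\kappa}{(n_1+1)^{1-1/\alpha}-n_0^{1-1/\alpha}}}. \tag{5}
$$
In particular, $\liminf_{n\to\infty}\|\nabla(f_{[n]}\circ F)(y_n)\|=0$.

(b) If $y_{n(l)}\to y^\star$ and $\nabla(f_{[n(l)]}\circ F)(y_{n(l)})\to0$ along a subsequence, then $0\in\partial(f\circ F)(y^\star)$.

(c) Such a subsequence exists if $(y_n)_{n=1}^\infty$ is bounded. The latter holds if the set $\{y\in\mathcal Y\mid f\circ F(y)\le f_{[1]}\circ F(y_1)+2\mu_1L_g^2\}$ is bounded.

*Proof.* (a) By (2) and (4),
$$
\inf_Cf\ \le\ \varphi_{\mu_{n+1}}(y_{n+1})\ \le\ \varphi_{\mu_n}(y_{n+1})\ \le\ \varphi_{\mu_n}(y_n)-c\gamma_n\|v_n\|^2 . \tag{6}
$$
Summing over $n$ gives
$$
c\sum_{n=1}^\infty\gamma_n\|v_n\|^2\le\Delta:=\varphi_{\mu_1}(y_1)-\inf_Cf<\infty. \tag{7}
$$
By Lemma 3.2, each $\gamma_n$ with $n\le n_1$ is at least $\beta(n_1+1)^{-1/\alpha}$. Hence
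$$
\sum_{n=n_0}^{n_1}\gamma_n\ \ge\ \beta\,\frac{n_1+1-n_0}{(n_1+1)^{1/\alpha}}\ \ge\ \beta\Big((n_1+1)^{1-1/\alpha}-n_0^{1-1/\alpha}\Big).
$$
Together with (7), this proves (5) for any positive $\kappa\ge\Delta/(c\beta)$. Letting $n_1\to\infty$ gives $\inf_{n\ge n_0}\|v_n\|=0$ for every $n_0$.

(b) Apply Theorem 3.1 to the subsequence, with $w=0$.

(c) By (a), $v_n\to0$ along some subsequence. If $(y_n)$ is bounded, then $y_n$ converges along a further subsequence. By (2) and (6),
$$
\varphi(y_n)\le\varphi_{\mu_n}(y_n)\le\varphi_{\mu_1}(y_1)=f_{[1]}\circ F(y_1)+\frac{\mu_1}2L_g^2,
$$
so every $y_n$ lies in the stated set. ∎

**Remark 3.4** (Role of weak convexity). Weak convexity enters only through Lemma 2.2 (c), and hence only in Theorem 3.3 (b). Under the hypothesis on the gradients, the rate (5) uses nothing about $g$ beyond its Lipschitz continuity. That hypothesis belongs to the original theorem, and the sufficient condition for it in [1, Lemma 3.2] is not used here.

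**Remark 3.5** (Comparisons with earlier proofs).

(a) *Change of the parameter.* The argument of [2] goes through five steps:

- the formula $\nabla{}^\mu g=\mu^{-1}(\mathrm{Id}-\mathrm{prox}_{\mu g})$, quoted from the literature;
- the inclusion $\nabla{}^\mu g(z)\in\partial g(\mathrm{prox}_{\mu g}(z))$;
- the bound $\|\nabla{}^\mu g\|\le L_g$;
- a comparison of two envelopes in terms of this gradient;
- the bound $\mu_n/\mu_{n+1}\le2$.

For convex $g$, [6] replaces the last two by Danskin's theorem and an integration. Here the square (1) replaces all five. It also supplies the lower bound in (6) and the level set in Theorem 3.3 (c).

(b) *Passage to the limit.* The usual route to gradient consistency extracts a convergent subsequence of the vectors $\nabla{}^{\mu_n}g(S(y_n))$, shows that its limit lies in $\partial g(S(y^\star))$, and applies a chain rule for subdifferentials (cf. [7]). The analysis in [3] sets up subdifferential regularity with sum and chain rules (Lemma 2.4), then gradient consistency (Theorem 4.4), and then convergence (Theorem 4.9). Inequality (3) contains no subgradient of $g$, so none of these tools is required. The only facts on convexity that we use are its stability under sums, affine substitution and partial minimization, and the tangent inequality.

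(c) *Ideas taken from earlier work.* The scheme of descent and summation in Theorem 3.3 (a) is that of [2]. Adding a multiple of $\mu_n$ to obtain a monotone quantity is implicit there and explicit in [6, proof of Theorem 3.2]. The statements of Lemma 2.2 are known in substance: (a) and (b) are the Lipschitz estimates in time and space for the Hopf–Lax formula (cf. [9] and [6, Lemma 2.5]), and (c) holds with a sharper modulus [10, Lemma 5.4]. Comparing a composite function with a convex linearized model comes from prox-linear methods, e.g., [11]. Our contribution is the route from (1) and (3) to the theorem. The papers [3–6] also treat other algorithms and questions, to which this comparison does not extend.

## 4. Application to arbitrary cluster points

Theorem 3.3 (b) concerns subsequences along which the gradients vanish, and the guarantee in [5, Theorem 5.3] has the same form. For Algorithm 1, the bound (7) removes this restriction. We adapt a classical argument from the analysis of trust-region methods (see [12, Section 4.2]).

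**Corollary 4.1.** Under the assumptions of Theorem 3.3, every cluster point of $(y_n)_{n=1}^\infty$ is a stationary point of Problem 1.2.

*Proof.* Suppose that a cluster point $y^\star$ is not stationary. By Theorem 3.3 (b), no subsequence of $(y_n,v_n)$ converges to $(y^\star,0)$. Hence there are $\varepsilon>0$ and $N\in\mathbb N$ such that $\|v_n\|\ge\varepsilon$ whenever $n\ge N$ and $y_n\in B:=\{y\mid\|y-y^\star\|<\varepsilon\}$.

By (7), we can choose $m\ge N$ with $\|y_m-y^\star\|<\varepsilon/2$ and $\sum_{n\ge m}\gamma_n\|v_n\|^2<\varepsilon^2/2$. If $y_m,\dots,y_k\in B$, then
$$
\|y_{k+1}-y_m\|\le\sum_{n=m}^k\gamma_n\|v_n\|\le\frac1\varepsilon\sum_{n=m}^k\gamma_n\|v_n\|^2<\frac\varepsilon2,
$$
so $y_{k+1}\in B$. By induction, $y_n\in B$ and thus $\|v_n\|\ge\varepsilon$ for all $n\ge m$. This contradicts Theorem 3.3 (a). ∎
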